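\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\cov}{Cov}

\title{No free lunch in polynomial time:\\ conditional independence in binary single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of whether a real variable $Z$ helps to predict a binary variable $Y$ once $X\in\R^d$ is known, when $Y$ and $Z$ depend on $X$ through one unknown index. The index is meant to overcome the no-free-lunch theorem for conditional independence. We show that this theorem returns, for local alternatives, if the test must run in polynomial time. Let $X$ be standard normal or uniform on a cube, let $d$ grow as a power of $n$ with exponent in $(0,1)$, and assume that the learning with errors problem is hard. If the link of $Y$ is only known to be increasing and Lipschitz, and no smoothness is required of $Z$ given the index, then no valid polynomial-time test has nontrivial power against any smooth root-$n$ perturbation of the index. Yet exhaustive search attains the root-$n$ rate whenever $d\log n\le\sqrt n$. For normal $X$ we find the best separation rate of polynomial-time tests, up to arbitrarily small powers of $n$, in three nested H\"older models. With an increasing link that may be nearly flat, this rate is $\sqrt{d/n}$ however smooth the model is, against at most $n^{-1/2}+d\log n/n$ without a time limit.
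\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y\in\{0,1\}$ be a response, $X\in\R^d$ a vector of covariates and $Z\in\R$ one further variable. From $n$ independent copies of $(X,Y,Z)$ we want to decide whether $Z$ may be dropped, that is, whether $Y$ and $Z$ are independent given $X$. For continuous $X$ this cannot be done without assumptions: \citet{SP} prove that a test which keeps its level under every null distribution has no power anywhere. Restrictions that restore power include smoothness \citep{NBW} and monotonicity \citep{HSBS}.

When $d$ is large, a standard restriction is an index structure \citep{Song}. \citet{EKW} let both $Y$ and $Z$ depend on $X$ through $X^\top\beta$. They estimate $\beta$, compare observations within strips of the estimated index, and obtain an asymptotically distribution-free test on the root-$n$ scale. Their theorem concerns fixed $d$. It requires differentiable conditional distributions and a root-$n$ consistent estimator of $\beta$. We ask whether the index structure still defeats the no-free-lunch theorem when $d$ grows, and whether such further conditions are needed.

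The answer depends on computing time. Let $X$ be standard normal or uniform on a cube, with $d$ between two powers of $n$ whose exponents lie in $(0,1)$. Without a time limit, a Lipschitz link for $Y$ suffices to detect an expected conditional covariance of order $n^{-1/2}+d\log n/n$. Now require polynomial time, and assume the hardness of learning with errors (LWE), the standard assumption of lattice cryptography. We prove two results.

The first is a no-free-lunch theorem. Suppose a polynomial-time test is valid for increasing Lipschitz links, with no smoothness imposed on $Z$ given the index. Then its power is asymptotically at most its level against \emph{every} smooth perturbation of the index of size $d^{1/4}n^{-1/2-\epsilon}$. This covers probit and logit models with an omitted bounded regressor, at the root-$n$ scale and well beyond it. For normal $X$ the exponent $1/4$ is sharp.

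The second result gives the minimax separation rates of polynomial-time tests, up to factors $n^{\epsilon}$. Let the links of $Y$ and $Z$ have H\"older orders $s\ge1$ and $t\ge0$. Without a shape restriction no polynomial rate is attainable. With an increasing link for $Y$ the rate is $\sqrt{d/n}$, whatever $s$ and $t$ are. If that link must also rise by a fixed amount, the rate is $n^{-1/2}+(d/n)^{(s+t)/2}$. The lower bounds hold for both designs. For normal $X$ they are attained by tests that estimate the index and compare within strips. A corollary is that one coefficient of a binary choice model with an unknown Lipschitz link cannot be estimated uniformly at the root-$n$ rate in polynomial time.

\citet{SP} hide a confounder in the remote digits of $X$. We hide it in the fractional part of $\gamma X^\top\beta$, for a large $\gamma$. Since $Y$ is binary, one cosine of this quantity can imitate the dependence between $Y$ and $Z$. The obstacle is that an increasing link gives $\beta$ away: for normal $X$, a sample mean estimates its direction \citep{Brill}. A reduction from LWE must therefore produce responses that are informative about a secret it does not know. We achieve this by generating the responses first and then making the secret part of a draw from the posterior of $\beta$.

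For normal $X$, the pseudorandomness of such fractional parts is the continuous LWE problem of \citet{BRST}, which \citet{GVV} derive from LWE. \citet{SZB} deduce that periodic links are hard to learn, and our bound without a shape restriction is close to their result. Increasing links, in contrast, can be learned in polynomial time \citep{KS}, and they lie on the easy side of the classification of \citet{DPLB}. The gap found here concerns the removal of bias, and it arises even where the index is easy to estimate. Computational barriers to testing are known in sparse models; see \citet{BR} and, for linear functionals, \citet{XH}. Those rest on average-case conjectures or on restricted classes of algorithms. We know of no earlier proof, from a worst-case assumption, that root-$n$ semiparametric inference can be possible and yet computationally infeasible.

Section~\ref{sec:model} sets out the models and the hardness assumption. Section~\ref{sec:test} states the results, and Section~\ref{sec:proofs} proves them.

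\section{Model setup}\label{sec:model}

The null hypothesis is
\begin{equation}\label{eq:H0}
H_0:\quad \PP\{Y=1\mid X,Z\}=\PP\{Y=1\mid X\}\quad\text{almost surely}.
\end{equation}
The distribution of $X$ is known to the statistician, which only strengthens the lower bounds.

\begin{assumption}\label{a1}
The coordinates of $X$ are independent. They are either all standard normal or all uniform on $[-\sqrt3,\sqrt3]$. For some $\kappa>0$, the dimension $d=d_n$ satisfies $n^\kappa\le d\le n^{1-\kappa}$.
\end{assumption}

As in \citet{EKW}, we consider laws $P$ for which, with some unit vector $\beta$,
\begin{equation}\label{eq:index}
\PP\{Y=1\mid X\}=g(X^\top\beta),\qquad \PP\{Z\le z\mid X\}=H_z(X^\top\beta),\quad z\in\R .
\end{equation}
For $f:\R\to\R$ put $\|f\|_0=\sup|f|$. If $s=m+\varsigma$ with $m\ge0$ an integer and $\varsigma\in(0,1]$, put
\[
\|f\|_s=\max_{0\le j\le m}\sup|f^{(j)}|+\sup_{v\ne v'}\frac{|f^{(m)}(v)-f^{(m)}(v')|}{|v-v'|^{\varsigma}} .
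\]
Fix $s\ge1$, $t\ge0$ and $L>\max\{2,\|\Phi\|_s\}$, where $\Phi$ is the standard normal distribution function. Our three nested models are
\begin{align*}
\M_1&=\{P:\ \eqref{eq:index}\text{ holds with }\|g\|_s\le L\text{ and }\textstyle\sup_z\|H_z\|_t\le L\},\\
\M_2&=\{P\in\M_1:\ g\text{ is nondecreasing}\},\\
\M_3&=\{P\in\M_2:\ g(1)-g(-1)\ge1/L\}.
\end{align*}
For $t=0$ the functions $H_z$ are unrestricted. We measure departures from $H_0$ by
\[
\Gamma_P(z)=\E\,\cov(Y,I\{Z\le z\}\mid X),\qquad \Delta(P)=\sup_z|\Gamma_P(z)|.
\]
Fix $\alpha\in(0,1)$. A sequence of tests $\phi_n$ is \emph{valid on $\M_j$} if $\limsup_n\sup_P\E_P\phi_n\le\alpha$, where $P$ ranges over the laws in $\M_j$ that satisfy~\eqref{eq:H0}.

A procedure runs in \emph{polynomial time} if it is computed by randomized Boolean circuits of size $n^{O(1)}$. It receives the $Y_i$, the ranks of the $Z_i$, and polynomially many binary digits of the $X_i$ and $Z_i$. The circuit may be chosen separately for each $n$, so a test may have a particular alternative built into it. Two sequences of random inputs are \emph{indistinguishable} if the rejection probabilities of every polynomial-time test under them differ by $o(1)$.

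\begin{assumption}[LWE]\label{a2}
Let $\delta\in(0,1/3)$ and $k=\lceil n^\delta\rceil$. There are a prime $q\in[n^4,2n^4]$ and an error distribution on the integers in $[-n,n]$ with the following property. Let $S$ be uniform on $\{-1,1\}^k$, let $A_1,\dots,A_n$ be uniform on $\mathbb Z_q^k$ and let $\eta_1,\dots,\eta_n$ be errors, all independent. Then the two inputs $(A_i,B_i)_{i\le n}$ given by
\[
\text{(i) } B_i=A_i^\top S+\eta_i \bmod q,\qquad
\text{(ii) } B_i\text{ i.i.d.\ uniform on $\mathbb Z_q$, independent of the }A_i,
\]
are indistinguishable.
\end{assumption}

With truncated discrete Gaussian errors, this is the usual LWE assumption with a polynomial modulus and a binary secret. By \citet{Regev}, together with the reductions to binary secrets of \citet{BLPRS} and \citet{Micc}, it follows from a worst-case assumption: that polynomial-size quantum circuits cannot approximate the length of the shortest vector of every lattice within a polynomial factor.

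\section{Testing for irrelevance of $Z$ in polynomial time}\label{sec:test}

We begin with a benchmark. It is known that the error for such a functional can be the square of the regression error for one of the two variables; see \citet{HW} for convex classes and \citet{GYCF} for general ones. We prove the version that we need.

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold and put $r_0=n^{-1/2}+d\log n/n$. There is a test, valid on $\M_1$, whose power tends to one uniformly over $\{P\in\M_1:\Delta(P)\ge c_nr_0\}$ whenever $c_n\to\infty$.
\end{theorem}

This test searches over exponentially many directions. To see what is lost without the search, consider the alternatives $Q(\beta,\theta)$ under which $Z$ has conditional density $h(\cdot\mid X^\top\beta)$ on $[0,1]$ and
\begin{equation}\label{eq:Q}
\PP\{Y=1\mid X,Z\}=g\bigl(X^\top\beta+\theta\chi(X^\top\beta,Z)\bigr).
\end{equation}
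Call a function of $v\in\R$, or of $(v,z)\in\R\times[0,1]$, \emph{tame} if it is infinitely differentiable and if it and each of its partial derivatives is bounded by a polynomial in $|v|$.

\begin{assumption}\label{a3}
The functions $g$, $h$ and $\chi$ do not depend on $n$, $g$ is a distribution function, and $\log g'$, $\log h$ and $\chi$ are tame. With $H_z(v)=\int_0^zh(x\mid v)\,dx$ for $z\in[0,1]$, we have $\|g\|_s<L$, $\sup_z\|H_z\|_t<L$ and $g(1)-g(-1)>1/L$.
\end{assumption}

For large $L$ this admits the probit and logit links, and $\chi(v,z)=z$ gives the usual omitted regressor. We also consider alternatives in which $X$ plays no part. Fix a Lipschitz function $\chi_0:[0,1]\to[-1,1]$ with integral zero. Under $Q_0(\theta)$, the pair $(Y,Z)$ is independent of $X$, $Z$ is uniform on $[0,1]$, and $\PP\{Y=1\mid Z\}=1/2+\theta\chi_0(Z)$. Our first main result follows.

\begin{theorem}[No free lunch]\label{t2}
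Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\epsilon>0$, and let $\phi_n$ be a polynomial-time test.
\begin{enumerate}
\item[(a)] Suppose that $\phi_n$ is valid on $\M_3$ and that Assumption~\ref{a3} holds. For all unit vectors $\beta_n$ and all $|\theta_n|\le n^{-\epsilon}(d^{1/4}/\sqrt n)^{s+t}$,
\[
\limsup_{n\to\infty}\E_{Q(\beta_n,\theta_n)}\phi_n\le\alpha .
\]
\item[(b)] Suppose that $\phi_n$ is valid on $\M_2$ and $|\theta_n|\le n^{-\epsilon}d^{1/4}/\sqrt n$, or that $\phi_n$ is valid on $\M_1$ and $|\theta_n|\le n^{-\epsilon}$. Then $\limsup_n\E_{Q_0(\theta_n)}\phi_n\le\alpha$.
\item[(c)] Let $X$ be normal and let unit vectors $\beta_n$ be given. Some polynomial-time test is valid on $\M_2$ and has power tending to one uniformly over the $P\in\M_2$ with index vector $\beta_n$ and $\Delta(P)\ge n^{\epsilon}d^{1/4}/\sqrt n$.
\end{enumerate}
\end{theorem}

For $(s,t)=(1,0)$, part~(a) covers all $\theta_n=O(n^{-1/2})$. Part~(b) covers them for every $s$ and $t$. Part~(c) shows that in these two statements about increasing links the exponent $1/4$ cannot be raised.

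As an example, take $(s,t)=(1,0)$, $d\asymp n^{2/5}$, a uniform $Z$ independent of $X$, and
\[
\PP\{Y=1\mid X,Z\}=\Phi(X^\top\beta+n^{-0.45}Z).
\]
The test of Theorem~\ref{t1} rejects with probability tending to one. No valid polynomial-time test does asymptotically better than rejecting at random, even if it was designed for this very alternative.

A test that must have power for every $\beta$ loses more. Our second main result says how much. Put
\[
r_1=1,\qquad r_2=\sqrt{d/n},\qquad r_3=n^{-1/2}+(d/n)^{(s+t)/2}.
\]

\begin{theorem}[Separation rates]\label{t3}
Let Assumption~\ref{a1} hold and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a2}, for $j=1,2,3$, every polynomial-time test that is valid on $\M_j$ satisfies
\[
\limsup_{n\to\infty}\ \inf\{\E_P\phi_n:\ P\in\M_j,\ \Delta(P)\ge n^{-\epsilon}r_j\}\le\alpha .
\]
\item[(b)] If $X$ is normal, then for $j=2,3$ some polynomial-time test is valid on $\M_j$ and has power tending to one uniformly over $\{P\in\M_j:\Delta(P)\ge n^{\epsilon}r_j\}$.
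\end{enumerate}
\end{theorem}

In $\M_1$ and $\M_2$ there is thus always a polynomial gap to Theorem~\ref{t1}. In $\M_3$ there is one if $s+t<2$ and $d$ exceeds $n^{1-1/(s+t)}$ by a power of $n$. In $\M_3$ with $s+t\ge2$ we have $r_3\le r_0$, and we claim no gap. The conditions of \citet{EKW}, an estimable index and at least two derivatives, correspond to this last case. Among our models, such conditions are unnecessary for reaching the rate $r_0$, but they are needed for reaching it in polynomial time over the whole range of $d$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $\epsilon>0$. Consider the model
\[
\PP\{Y=1\mid X,Z\}=g(X^\top\beta+\theta Z),\qquad \|\beta\|=1,
\]
where $g$ is nondecreasing, $\|g\|_1\le L$, $g(1)-g(-1)\ge1/L$, and $Z$ has an unknown conditional density given $X$ on $[0,1]$, with values in $[1/2,2]$. No polynomial-time estimator satisfies $\widehat\theta-\theta=O_\PP(n^{-\epsilon}\sqrt{d/n})$ uniformly over this model.
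\end{corollary}

\begin{remark}
Suppose that Assumption~\ref{a2} holds with $k=\lceil(\log n)^A\rceil$ for some $A$, which is a form of subexponential hardness. The proof of Theorem~\ref{t3}(a) for $j=2$ then applies whenever $k\log^2n\le d\le n^{1-\kappa}$, and gives a lower bound of order $(\sqrt k\log n)^{-s-t}\sqrt{d/n}$. A large enough power of $\log n$ covariates then already rules out the root-$n$ rate in $\M_2$.
\end{remark}

\begin{remark}
We have matching polynomial-time tests only for normal $X$. Our lower bounds also leave open the smaller model in which $Z$ is stochastically monotone in the index.
\end{remark}

\section{Proofs}\label{sec:proofs}

We first give the reduction, then three lemmas for the upper bounds, and finally the proofs of the theorems. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Write $\T=\R/\mathbb Z$. Two sequences of random elements are \emph{close} if their total variation distance tends to zero; they are then indistinguishable. Given $\epsilon$, fix
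\[
0<\delta<\min\Bigl\{\kappa,\ \frac18,\ \frac{\epsilon}{3+3s+3t}\Bigr\},\qquad
k=\lceil n^\delta\rceil,\qquad \lambda=\sqrt{k/d}\,\log n,\qquad \Lambda=2\sqrt k\log n .
\]
For large $n$ we have $\lambda\le1$ and $1\le\Lambda\le n^\delta$.

We describe the algorithms with real numbers. They use normal and uniform sampling, elementary functions, tables of polynomial size, and inversion and Cholesky factorization of matrices with eigenvalues in $[n^{-C},n^C]$. For any fixed $C'$ these operations can be done to accuracy $2^{-n^{C'}}$ in polynomial time. For large $C'$, the continuous variables that we round or compare fall that near to a boundary with exponentially small probability. Finite precision therefore changes rejection probabilities by $o(1)$.

For normal $X$ the first lemma is in essence due to \citet{GVV}. The proof here also covers the cube.

\begin{lemma}\label{l1}
There is a polynomial-time map from $(A_i,B_i)_{i\le n}$ to points $(X_i,U_i)_{i\le n}$ of $\R^d\times\T$ with the following property. The output can be coupled with $(X_i^\circ,U_i^\circ)_{i\le n}$ so that, with probability tending to one, $X_i=X_i^\circ$ and $|U_i-U_i^\circ|\le2n^{-3}$ for all $i$. Here the $X_i^\circ$ are independent copies of $X$, and in the two cases of Assumption~\ref{a2}:
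\begin{enumerate}
\item[(i)] $U_i^\circ=\lambda w^\top X_i^\circ \bmod 1$, where $w\sim N(0,I_d)$ is independent of the $X_i^\circ$;
\item[(ii)] the $U_i^\circ$ are i.i.d.\ uniform on $\T$ and independent of the $X_i^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $\{1,\dots,d\}$ into blocks $J_1,\dots,J_k$ of size at least $d/(2k)$. Draw $\xi\sim N(0,I_d)$ and put
\[
T_j(x)=\lambda\sum_{l\in J_j}\xi_lx_l,\qquad a_j(x)=\lfloor qT_j(x)\rfloor \bmod q .
\]
For each $i$ and $j$, draw block $J_j$ of $X_i$ repeatedly from its distribution in Assumption~\ref{a1} until $a_j(X_i)=A_{ij}$, giving up after $qn^3$ trials. Set $U_i=B_i/q$.

We show that $a_j(X)$ is nearly uniform given $\xi$. Let $D$ be the difference of two independent coordinates of $X$. Introducing an independent copy of $X$ and integrating over $\xi$ first, we find, for every integer $m\ge1$,
\[
\E\bigl|\E[e^{2\pi\mathrm imT_j(X)}\mid\xi]\bigr|^2
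=\bigl(\E e^{-2\pi^2m^2\lambda^2D^2}\bigr)^{|J_j|}
\le(1-c\lambda^2)^{d/(2k)}\le e^{-c\log^2n}.
\]
The Erd\H os--Tur\'an inequality says that a probability measure $\nu$ on $\T$, with Fourier coefficients $\widehat\nu(m)$, satisfies
\[
\bigl|\nu(I)-|I|\bigr|\le C\Bigl(M^{-1}+\sum_{m=1}^M|\widehat\nu(m)|/m\Bigr)
\]
for every arc $I$ and every integer $M\ge1$. With $M=n^7$, the conditional law of $a_j(X)$ given $\xi$ has expected total variation distance $O(qn^{-7})=O(n^{-3})$ from the uniform law.

At a cost $O(nk\cdot n^{-3})=o(1)$ in total variation, we may therefore draw the $A_{ij}$ independently from these conditional laws. If $p_a=\PP\{a_j(X)=a\mid\xi\}$, the chance of giving up on one block is then $\sum_ap_a(1-p_a)^{qn^3}\le n^{-3}$. So we may also remove the limit on the number of trials. After these two changes the $X_i$ are exactly independent copies of $X$. They are independent of $(\xi,S)$ in case~(i), and of the $B_i$ in case~(ii).

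In case~(ii), obtain $U_i^\circ$ by adding to $U_i$ an independent uniform variable on $[0,1/q]$. In case~(i), put $w_l=S_j\xi_l$ for $l\in J_j$. Then $w\sim N(0,I_d)$ and $\lambda w^\top X_i=\sum_jS_jT_j(X_i)$. In $\T$, each $T_j(X_i)$ lies within $1/q$ of $A_{ij}/q$. Hence $U_i$ lies within $(k+n)/q\le2n^{-3}$ of $\lambda w^\top X_i$.
\end{proof}

The next proposition is the main step. A polynomial-time test cannot tell a fast phase of the index from independent noise, even when the data are informative about $\beta$. The splitting of a Gaussian posterior in its proof resembles the treatment of leaked information by \citet{BD} and \citet{KLSS}.

Call a Markov kernel $K(\cdot\mid v,u)$ from $\R\times\T$ to $\{0,1\}\times[0,1]$ \emph{admissible} if it is $n$-Lipschitz in $u$ for total variation and can be sampled in polynomial time with total variation error $o(1/n)$.

\begin{proposition}\label{p1}
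Let Assumptions~\ref{a1} and~\ref{a2} hold and let $K$ be admissible. Let $\|\beta_0\|\le1$ and $\sigma,\tau\in[1/n,n]$, with $\tau\le\sigma/\sqrt n$, and put $\gamma=\Lambda/(\tau\sqrt d)$. Draw $\beta\sim N(\beta_0,\tau^2I_d)$, copies $X_i$ of $X$, standard normal $\zeta_i$ and uniform $U_i\in\T$, all independent. Put $V_i^*=X_i^\top\beta+\sigma\zeta_i$. Consider the two samples $(X_i,Y_i,Z_i)_{i\le n}$ obtained by conditionally independent draws
\[
\mathcal S_0:\ (Y_i,Z_i)\sim K(\cdot\mid V_i^*,\gamma X_i^\top\beta),\qquad
\mathcal S_1:\ (Y_i,Z_i)\sim K(\cdot\mid V_i^*,U_i).
\]
These are indistinguishable. If in addition
\begin{equation}\label{eq:narrow}
n\sqrt d\,\tau^2/\sigma^2\to0,
\end{equation}
then $\mathcal S_1$ is close to its version with $\beta=\beta_0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l1} to the input of Assumption~\ref{a2}, and let $\bX$ be the matrix with rows $X_i^\top$. For independent isotropic sub-Gaussian rows and $d=o(n)$, we have $\bX^\top\bX\preceq2nI_d$ with probability tending to one \citep[Theorem~4.6.1]{Versh}. We work on this event.

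Draw $\beta'\sim N(\beta_0,\tau^2I_d)$ and $V^*=\bX\beta'+\sigma\zeta$, with $\zeta\sim N(0,I_n)$. Given $(\bX,V^*)$, the law of $\beta'$ is $N(\bar\beta,\Sigma)$, where
\[
\Sigma^{-1}=\tau^{-2}I_d+\sigma^{-2}\bX^\top\bX\preceq3\tau^{-2}I_d,\qquad
\bar\beta=\Sigma(\tau^{-2}\beta_0+\sigma^{-2}\bX^\top V^*).
\]
Thus $\Sigma-\tau^2I_d/4\succeq\tau^2I_d/12$. Using fresh randomness and the $U_i$ from Lemma~\ref{l1}, draw
\[
\widetilde\beta\sim N(\bar\beta,\ \Sigma-\tau^2I_d/4),\qquad
(Y_i,Z_i)\sim K(\cdot\mid V_i^*,\ \gamma X_i^\top\widetilde\beta+U_i).
\]
All this takes polynomial time. Replacing $(X_i,U_i)$ by $(X_i^\circ,U_i^\circ)$ changes the law of the output by at most $o(1)+n\cdot n\cdot2n^{-3}=o(1)$, so we make this replacement.

In case~(ii), the phases $\gamma X_i^\top\widetilde\beta+U_i^\circ$ are i.i.d.\ uniform and independent of $(\bX,V^*)$. The output is $\mathcal S_1$.

In case~(i), define $\beta=\widetilde\beta+\tau w/2$. The vector $w$ is standard normal and independent of $(\bX,V^*,\widetilde\beta)$. So, given $(\bX,V^*)$, the law of $\beta$ is $N(\bar\beta,\Sigma)$. Hence $(\bX,V^*,\beta)$ has the same law as $(\bX,V^*,\beta')$. Since $\gamma\tau/2=\lambda$, the phases are
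\[
\gamma X_i^\top\widetilde\beta+\lambda X_i^\top w=\gamma X_i^\top\beta .
\]
The output is $\mathcal S_0$. A test that distinguishes the two samples would therefore contradict Assumption~\ref{a2}.

For the last claim, note that $\mathcal S_1$ depends on $\beta$ only through $V^*$. Given $\bX$, we must compare $N(\bX\beta_0,\sigma^2I_n+\tau^2\bX\bX^\top)$ with $N(\bX\beta_0,\sigma^2I_n)$. Let $x_1,\dots,x_d\le2n\tau^2/\sigma^2$ be the eigenvalues of $\tau^2\sigma^{-2}\bX^\top\bX$. The Kullback--Leibler divergence is
\[
\tfrac12\sum_l\{x_l-\log(1+x_l)\}\le\tfrac14\sum_lx_l^2\le dn^2\tau^4/\sigma^4\to0 .\qedhere
\]
\end{proof}

We use two choices of $K$. The first imitates the alternatives~\eqref{eq:Q}. We need the following elementary bound, for $\gamma\ge1$ and any order $s\ge0$:
\begin{equation}\label{eq:interp}
\sup|f^{(j)}|\le A\gamma^j\ \text{ for }0\le j\le\lceil s\rceil\quad\Longrightarrow\quad\|f\|_s\le3A\gamma^s .
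\end{equation}
It follows from $|f^{(m)}(v)-f^{(m)}(v')|\le A\gamma^m\min\{2,\gamma|v-v'|\}$. When $\beta$ is not a unit vector, we absorb $\|\beta\|$ into the links. This multiplies a norm of order $s$ by at most $\max\{1,\|\beta\|\}^s$.

\begin{proposition}\label{p2}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $\|\beta_0\|=1$, $\sigma=n^{-\delta}$, $1/n\le\tau\le\sigma/\sqrt n$, $\gamma=\Lambda/(\tau\sqrt d)$ and $|\theta|\le n^{-2\delta}\gamma^{-s-t}$. Draw $\beta\sim N(\beta_0,\tau^2I_d)$. There are laws $P_\beta$ that satisfy $H_0$ and belong to $\M_3$ with probability tending to one, such that a sample from $P_\beta$ is indistinguishable from a sample from $Q(\beta,\theta)$. Under $P_\beta$, the conditional density of $Z$ is $(1+o(1))h(\cdot\mid X^\top\beta)$, uniformly. If~\eqref{eq:narrow} holds, $Q(\beta,\theta)$ may be replaced by $Q(\beta_0,\theta)$.
\end{proposition}

\begin{proof}
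Note that $\gamma\ge1$. Put $\ell=\log n$. We write $\tO(x)$ for a quantity bounded by $|x|$ times a power of $\ell$, uniformly in $|v|\le3\ell$, $z\in[0,1]$ and $u\in\T$. The power may depend on the order of the derivative concerned.

\emph{Step 1: construction.} By tameness, all derivatives of $g'$ are $\tO(g')$ and all derivatives of $h$ are $\tO(h)$. Moreover, $g'$ varies by at most a factor $2$ on an interval around $v$ whose radius is a negative power of $\ell$. Integrating over its two halves gives
\begin{equation}\label{eq:hazard}
g'=\tO(\min\{g,1-g\}).
\end{equation}
Define
\[
R(v,z)=\chi(v,z)\int_0^1\frac{g'(v+x\theta\chi(v,z))}{g'(v)}\,dx,\qquad
\bar R(v)=\int_0^1R(v,z)h(z\mid v)\,dz .
\]
Then $g(v+\theta\chi)=g+\theta g'R$. The logarithm of the ratio in the first integral is $\tO(\theta)$, and so are its derivatives. Hence $R$, $\bar R$ and their derivatives are $\tO(1)$.

Let $\omega:\R\to[0,1]$ be infinitely differentiable, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $a=n^{-\delta}\gamma^{-t}$ and $b=2\theta/a$, so that $|b|\le2n^{-\delta}\gamma^{-s}$. Define
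\begin{align*}
G(v,u)&=g(v)+\omega(v/\ell)\,g'(v)\{\theta\bar R(v)+b\cos2\pi u\},\\
h^*(z\mid v,u)&=h(z\mid v)\bigl[1+a\,\omega(v/\ell)\{R(v,z)-\bar R(v)\}\cos2\pi u\bigr],\\
p(y,z\mid v,u)&=G(v,u)^y\{1-G(v,u)\}^{1-y}\,h^*(z\mid v,u).
\end{align*}
By~\eqref{eq:hazard} and the bounds on $R$, the ratios $G/g$, $(1-G)/(1-g)$ and $h^*/h$ tend to one uniformly. Also, $h^*$ integrates to one. So $p$ is a probability density in $(y,z)$, and each of its partial derivatives in $(z,v,u)$ is $\tO(p)$. For $|v|\le\ell$ we have $\int_0^1h^*\,du=h$ and
\begin{equation}\label{eq:average}
\int_0^1p(1,z\mid v,u)\,du=h\bigl\{g+\theta g'\bar R+\tfrac12ab\,g'(R-\bar R)\bigr\}
=h(z\mid v)\,g\bigl(v+\theta\chi(v,z)\bigr).
\end{equation}
Thus averaging $p$ over $u$ gives the conditional law of $(Y,Z)$ under $Q(\beta,\theta)$, as long as $|X^\top\beta|\le\ell$.

\emph{Step 2: the null law.} Under $P_\beta$, let $(Y,Z)$ have conditional density $p(\cdot\mid X^\top\beta,\gamma X^\top\beta)$. This density factorizes, so $H_0$ and~\eqref{eq:index} hold. The link $v\mapsto G(v,\gamma v)$ equals $g$ for $|v|\ge2\ell$. Elsewhere its derivative is $g'(v)\{1+\tO(|\theta|+|b|\gamma)\}$, which is positive because $s\ge1$. By~\eqref{eq:interp},
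\begin{align*}
\|G(\cdot,\gamma\,\cdot)-g\|_s&=\tO(|\theta|+|b|\gamma^s)=o(1),\\
\sup_z\Bigl\|\int_0^zh^*(x\mid\cdot,\gamma\,\cdot)\,dx-H_z\Bigr\|_t&=\tO(a\gamma^t)=o(1).
\end{align*}
The inequalities in Assumption~\ref{a3} are strict, and $\|\beta\|=1+O_\PP(\tau\sqrt d)=1+o_\PP(1)$. Hence $P_\beta\in\M_3$ with probability tending to one.

\emph{Step 3: deconvolution.} Proposition~\ref{p1} supplies only a noisy version of the index, and we correct for this. Let $M=\lceil1/\delta\rceil$. For $|v|\le3\ell$, let $K(\cdot\mid v,u)$ have density
\[
\sum_{j<M}\frac{(-\sigma^2/2)^j}{j!}\,\partial_v^{2j}p(\cdot\mid v,u).
\]
For other $v$, use the nearest point of $[-3\ell,3\ell]$. The sum equals $p\{1+\tO(\sigma^2)\}$ and integrates to one, so it is a probability density. Its derivatives in $z$, $v$ and $u$ have $L^1$ norm $\tO(1)$. It can therefore be tabulated to accuracy $n^{-2}$ on a grid of polynomial size, and $K$ is admissible.

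Let $|v|\le\ell$ and let $\zeta$ be standard normal. Expand $\partial_v^{2j}p(\cdot\mid v+\sigma\zeta,u)$ in powers of $\sigma\zeta$ up to degree $2(M-j)-1$. If $|\sigma\zeta|\le\ell$, the remainder has $L^1$ norm $\tO(|\sigma\zeta|^{2(M-j)})$. The event $|\sigma\zeta|>\ell$ contributes less than any power of $1/n$ to the expectations. Since odd moments vanish and $\E\zeta^{2i}/(2i)!=2^{-i}/i!$, the density of $\E K(\cdot\mid v+\sigma\zeta,u)$ is
\[
\sum_{i+j<M}\frac{(-1)^j(\sigma^2/2)^{i+j}}{i!\,j!}\,\partial_v^{2(i+j)}p+\tO(\sigma^{2M})
=p(\cdot\mid v,u)+\tO(n^{-2})\quad\text{in }L^1 .
\]
Here the terms with a given value of $i+j\ge1$ cancel by the binomial theorem.

Finally, $X$ is sub-Gaussian, so $\max_i|X_i^\top\beta|\le\ell$ with probability tending to one, and the same is true for $\beta_0$. Hence $\mathcal S_0$ is close to a sample from $P_\beta$. By~\eqref{eq:average}, $\mathcal S_1$ is close to a sample from $Q(\beta,\theta)$, and its version with $\beta=\beta_0$ is close to a sample from $Q(\beta_0,\theta)$. Now apply Proposition~\ref{p1}.
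\end{proof}

The second choice of $K$ has a nearly flat link. A low frequency then suffices, so smoothness costs almost nothing.

\begin{proposition}\label{p3}
In Proposition~\ref{p1}, take $\beta_0=0$, $\tau=d^{-1/2}$ and $\sqrt{n/d}\le\sigma\le n$, so that $\gamma=\Lambda$. Under $K(\cdot\mid v,u)$ let $Y$ and $Z$ be independent, let $Y$ have mean $\Phi(v/\sigma+b\cos2\pi u)$, and let $Z$ have density $1+a\chi_0(z)\cos2\pi u$. There is a constant $c_0>0$ such that the following holds for $|a|\le c_0\Lambda^{-t}$. The kernel is admissible, and given $\beta$ the sample $\mathcal S_0$ is drawn from a law satisfying $H_0$. With probability tending to one, this law lies in $\M_1$ if $b=c_0\Lambda^{-s}$, and in $\M_2$ if $b=c_0\Lambda^{-s}/\sigma$.
\end{proposition}

\begin{proof}
Admissibility is clear. The noise $\zeta_i$ affects only $Y_i$, so $H_0$ holds. Integrating over it shows that the link of $Y$ is $G(v,\gamma v)$, where
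\begin{equation}\label{eq:flat}
G(v,u)=\Phi\bigl((v/\sigma+b\cos2\pi u)/\sqrt2\bigr).
\end{equation}
The $j$th derivative of $G(v,\gamma v)-\Phi(v/(\sqrt2\sigma))$ is $O(b\gamma^j)$ for every $j\ge0$. Since $\sigma\to\infty$, \eqref{eq:interp} bounds the norm of the link by $1+o(1)+Cc_0$. Similarly, $H_z(v)=z+a\cos(2\pi\gamma v)\int_0^z\chi_0$ has norm at most $1+Cc_0$. As $\|\beta\|\to1$ in probability and $L>2$, the law lies in $\M_1$ for small $c_0$. If $b=c_0\Lambda^{-s}/\sigma$ and $c_0\le1/(2\pi)$, then $2\pi b\gamma\le1/\sigma$, and the link is nondecreasing.
\end{proof}

We turn to the tools for the upper bounds.

\begin{lemma}\label{l2}
Let $\nu_1,\dots,\nu_N$ be independent random signed measures on $\R$ with total variation at most $2$, and let $D_i(z)=\nu_i((-\infty,z])$. Then $\E\sup_z|\sum_i\{D_i(z)-\E D_i(z)\}|\le8\sqrt N$.
\end{lemma}

\begin{proof}
Write $D_i(z)=\E[W_iI\{T_i\le z\}\mid\nu_i]$, with independent pairs $(W_i,T_i)$ and $|W_i|\le2$. By Jensen's inequality and symmetrization, the left side is at most $2\E\sup_z|\sum_i\varepsilon_iW_iI\{T_i\le z\}|$, with independent random signs $\varepsilon_i$. Order the $T_i$ and apply Doob's $L^2$ inequality to the partial sums.
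\end{proof}

In the next two lemmas $X$ is normal, $P\in\M_2$ and $V=X^\top\beta$. Write $f_j$ for the coefficients of a function $f$ in the orthonormal Hermite basis. For $\rho\in[0,1]$ define
\[
\Gamma_\rho(z)=\E[YI\{Z\le z\}]-\sum_{j\ge0}g_jH_{z,j}\,\rho^j ,
\]
so that $\Gamma_1=\Gamma_P$. Given a unit vector $e$ and $x\in[0,1]$, attach to each observation the working index $\widehat V=xX^\top e+\sqrt{1-x^2}\,\zeta$, with an independent standard normal $\zeta$. Sort an even number $N$ of observations by $\widehat V$, divide them into consecutive pairs $(i,i')$, and put
\[
\widehat\Gamma(z;e,x)=\frac1N\sum_{(i,i')}(Y_i-Y_{i'})\bigl(I\{Z_i\le z\}-I\{Z_{i'}\le z\}\bigr).
\]
This is a comparison within strips of two observations, or differencing in the sense of \citet{Yat}.

\begin{lemma}\label{l3}
With $\rho=x^2(e^\top\beta)^2$, we have $\E\sup_z|\widehat\Gamma(z;e,x)-\Gamma_\rho(z)|\le C/\sqrt N$.
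\end{lemma}

\begin{proof}
Let $\bar g(v)$ and $\bar H_z(v)$ be the conditional means of $Y$ and $I\{Z\le z\}$ given $\widehat V=v$, and let $c_z(v)$ be their conditional covariance. The squared correlation of $V$ and $\widehat V$ is $\rho$, so Mehler's formula gives $\E c_z(\widehat V)=\Gamma_\rho(z)$. Given all working indices, the pairs are independent and $\widehat\Gamma(z;e,x)$ has mean
\[
\frac1N\sum_ic_z(\widehat V_i)+\frac1N\sum_{(i,i')}\{\bar g(\widehat V_i)-\bar g(\widehat V_{i'})\}\{\bar H_z(\widehat V_i)-\bar H_z(\widehat V_{i'})\}.
\]
The function $\bar g$ is monotone, so the second term is at most $1/N$ in absolute value. Apply Lemma~\ref{l2} conditionally to the pairs, and then to the functions $z\mapsto c_z(\widehat V_i)$.
\end{proof}

\begin{lemma}\label{l4}
Let $\mu=\E[XY]$. Then $\mu=\beta\,\E g'(V)$, and uniformly in $z$:
\begin{enumerate}
\item[(a)] if $\rho=(e^\top\beta)^2$, then $|\Gamma_\rho(z)-\Gamma_P(z)|\le2\|\mu\|\sqrt{1-\rho}=2\operatorname{dist}(\mu,\R e)$;
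\item[(b)] for every integer $J\ge1$, $\sum_{j\ge J}|g_jH_{z,j}|\le CJ^{-(s+t)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $\mu$ is Stein's identity. For~(a) we use the Maurey--Pisier rotation argument. Put $V_\varphi=V\cos\varphi+\zeta\sin\varphi$ and $\varphi_0=\arccos\rho\le\pi\sqrt{(1-\rho)/2}$. Then
\[
\Gamma_\rho(z)-\Gamma_P(z)=\E[\{g(V)-g(V_{\varphi_0})\}H_z(V)].
\]
The variables $V_\varphi$ and $dV_\varphi/d\varphi$ are independent standard normal, and $g'\ge0$. Therefore
\[
\E|g(V)-g(V_{\varphi_0})|\le\varphi_0\sqrt{2/\pi}\;\E g'(V)\le2\|\mu\|\sqrt{1-\rho}.
\]

For~(b), by the Cauchy--Schwarz inequality it suffices to show that $\sum_{j\ge J}f_j^2\le C\|f\|_s^2J^{-s}$ for every order $s\ge0$. For $s=0$ this is Parseval's identity. For $0<s\le1$, choose $\cos\varphi=1-1/J$. Then
\[
\tfrac12\sum_{j\ge J}f_j^2\le\sum_jf_j^2(1-\cos^j\varphi)=\tfrac12\E\{f(V)-f(V_\varphi)\}^2\le\|f\|_s^2J^{-s}.
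\]
For $s>1$ use induction, noting that the $(j-1)$th coefficient of $f'$ is $\sqrt j\,f_j$.
\end{proof}

In the polynomial-time tests below, we split the sample into three parts of even size $N\asymp n$. The first two give the sample means $\widehat\mu$ and $\widehat\mu'$ of $XY$, and the third gives $\widehat\Gamma$. The covariance matrix of $XY$ is at most $I_d$. All $O_\PP$ terms are uniform over the model concerned.

\begin{proof}[Proof of Theorem~\ref{t1}]
We first construct a net. At uniform accuracy $x\le1$, the $L$-Lipschitz functions from a unit interval to $[0,1]$ have entropy at most $C/x$. Use accuracy $(1+j^2)/\sqrt n$ on $[j,j+1]$ and on $[-j-1,-j]$, $j\ge0$, and use the zero function once this accuracy exceeds one. We obtain $e^{C\sqrt n}$ functions, one of which lies within $(1+v^2)/\sqrt n$ of $g(v)$ for all $v$. Combine them with an $n^{-1/2}$-net of the sphere. This gives a class $\mathcal F$ of $[0,1]$-valued functions with $\log|\mathcal F|\le Cnr_0$, such that every $f(x)=g(x^\top\beta)$ in the model has an $f^\circ\in\mathcal F$ with $\E|f(X)-f^\circ(X)|\le C/\sqrt n$.

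Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_X$ be the inner product and norm in $L^2$ of the known law of $X$. Let $\PP_N$ be the empirical measure of the first half of the sample. Put $F_z(x)=\PP\{Z\le z\mid X=x\}$ and $D(\psi)=C_1(\|\psi\|_X\sqrt{r_0}+r_0)$. If $C_1$ is large, then with probability tending to one, for all $\psi\in\mathcal F-\mathcal F$ and all $z$,
\begin{equation}\label{eq:moments}
|\PP_N[\psi(X)Y]-\langle\psi,f^\circ\rangle|\le D(\psi),\qquad
|\PP_N[\psi(X)I\{Z\le z\}]-\langle\psi,F_z\rangle|\le D(\psi).
\end{equation}
This follows from Bernstein's inequality and a union bound. For uniformity in $z$, treat the positive and negative parts of $\psi$ separately, and bracket the half-lines by $O(n)$ pairs whose probabilities differ by at most $1/n$.

Choose $\widehat f\in\mathcal F$ and $[0,1]$-valued functions $\widehat F_z$ that satisfy~\eqref{eq:moments} in place of $f^\circ$ and $F_z$, with $2D(\psi)$ on the right. Require $z\mapsto\widehat F_z$ to be a nondecreasing right-continuous step function that starts at zero and jumps only at the $Z_i$ of the first half. One solution consists of $f^\circ$ and the functions $F_z$ at those points. Because of the slack, a solution can be chosen measurably from a countable dense family. If there is no solution, do not reject.

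Taking $\psi=f^\circ-\widehat f$ gives $\|\psi\|_X^2\le3D(\psi)$, and hence $\|\psi\|_X^2\le Cr_0$. For all $z$, therefore,
\[
|\langle f-\widehat f,\ F_z-\widehat F_z\rangle|\le C/\sqrt n+3D(\psi)\le Cr_0 .
\]
Let $\widetilde\Gamma(z)$ be the mean of $\{Y-\widehat f(X)\}\{I\{Z\le z\}-\widehat F_z(X)\}$ over the second half. Its conditional expectation given the first half is $\Gamma_P(z)+\langle f-\widehat f,F_z-\widehat F_z\rangle$. By Lemma~\ref{l2}, $\sup_z|\widetilde\Gamma(z)-\Gamma_P(z)|=O_\PP(r_0)$. Reject when $\sup_z|\widetilde\Gamma(z)|>C_\alpha r_0$, for a large constant $C_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
(a) Use Proposition~\ref{p2} with $\beta_0=\beta_n$ and $\tau=n^{-1/2-2\delta}d^{-1/4}$. The expression in~\eqref{eq:narrow} equals $n^{-2\delta}$. Also $\gamma\le n^{3\delta}\sqrt n/d^{1/4}$, so $|\theta_n|\le n^{-2\delta}\gamma^{-s-t}$ by the choice of $\delta$. A valid test rejects a sample from $P_\beta$ with probability at most $\alpha+o(1)$. By indistinguishability, the same bound holds under $Q(\beta_n,\theta_n)$.

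(b) Use Proposition~\ref{p3} with $\sigma=n^{1/2+\delta}d^{-1/4}$ and the value of $b$ that belongs to the model. The expression in~\eqref{eq:narrow} again equals $n^{-2\delta}$. By~\eqref{eq:flat} and symmetry, the version of $\mathcal S_1$ with $\beta=0$ is a sample from $Q_0(a\iota)$, where
\[
\iota=\int_0^1\Phi\bigl(b\cos(2\pi u)/\sqrt2\bigr)\cos(2\pi u)\,du\ge cb .
\]
Take $a=\theta_n/\iota$. In both cases $|a|\le Cn^{\delta-\epsilon}\Lambda^s\le c_0\Lambda^{-t}$ for large $n$. Propositions~\ref{p1} and~\ref{p3} give the claim.

(c) Let $\Pi$ be the projection orthogonal to $\beta_n$, and let $D=(\Pi\widehat\mu)^\top\Pi\widehat\mu'$. Then $D$ has mean $\|\Pi\mu\|^2$ and variance at most $d/N^2+2\|\Pi\mu\|^2/N$. Hence $\|\Pi\mu\|\le2\sqrt{D_+}+O_\PP(d^{1/4}/\sqrt n)$. Reject if
\[
\sup_z|\widehat\Gamma(z;\beta_n,1)|>4\sqrt{D_+}+n^{\epsilon/2}d^{1/4}/\sqrt n .
\]
Under $H_0$, Lemmas~\ref{l3} and~\ref{l4}(a) bound the left side by $2\|\Pi\mu\|+O_\PP(n^{-1/2})$, so the size tends to zero. If the index vector is $\beta_n$, then $\Pi\mu=0$ and $\sqrt{D_+}=O_\PP(d^{1/4}/\sqrt n)$, while the left side is $\Delta(P)+O_\PP(n^{-1/2})$.
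\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
(a) Take $\chi_0(z)=2z-1$. For $j=1$, note that $Q_0(\theta)\in\M_1$ and $\Delta(Q_0(\theta))=|\theta|/4$, and apply Theorem~\ref{t2}(b) with $\epsilon/2$.

For $j=2$, use Proposition~\ref{p3} with $\sigma=\sqrt{n/d}$, $a=c_0\Lambda^{-t}$ and $b=c_0\Lambda^{-s}/\sigma$. Given $\beta$, the sample $\mathcal S_1$ comes from a law $P$ under which $Z$ is uniform and independent of $X$, and $Y$ has link $\int_0^1G(v,u)\,du$, with $G$ as in~\eqref{eq:flat}. This link is increasing and has norm $1+o(1)$. So $P\in\M_2$ when $\|\beta\|$ is near one, and in that case
\[
\Delta(P)\ge|\Gamma_P(1/2)|=\frac a4\,\E\int_0^1G(X^\top\beta,u)\cos(2\pi u)\,du\ge cab\ge c\Lambda^{-s-t}\sqrt{d/n}.
\]
Indeed, the inner integral is nonnegative, and it is at least $cb$ on the event $|X^\top\beta|\le2$, which has probability at least $1/2$. The bound exceeds $n^{-\epsilon}r_2$ for large $n$. By Proposition~\ref{p1}, the power averaged over $\beta$ is at most $\alpha+o(1)$. Since $\|\beta\|\to1$ in probability, so is the infimum.

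For $j=3$, take $g=\Phi$, $h=1$ and $\chi(v,z)=z$. The link of $Y$ given $X$ under $Q(\beta,\theta)$ is an average of shifts of $\Phi$. So for $\|\beta\|$ near one and small $\theta>0$, this law lies in $\M_3$, and
\[
\Delta(Q(\beta,\theta))\ge\frac12\,\E\int_0^{1/2}\bigl\{\Phi(X^\top\beta+\theta z+\theta/2)-\Phi(X^\top\beta+\theta z)\bigr\}\,dz\ge c\theta .
\]
Use Proposition~\ref{p2} with $\tau=\sigma/\sqrt n$, so that $\gamma\le n^{2\delta}\sqrt{n/d}$, and with
\begin{equation}\label{eq:theta}
\theta=n^{-2\delta(1+s+t)}(d/n)^{(s+t)/2}.
\end{equation}
The average power is again at most $\alpha+o(1)$. This proves the claim with separation $2n^{-\epsilon}(d/n)^{(s+t)/2}$. Next take $\theta=n^{-1/2-\delta}$. Samples from $Q(\beta_0,\theta)$ and from the null law $Q(\beta_0,0)$ are then close, because the latent normal variables of the two probit models have divergence at most $n\theta^2/2$. This proves the claim with separation $2n^{-\epsilon-1/2}$. For each $n$, one of these two separations is at least $n^{-\epsilon}r_3$.

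(b) Let $e=\widehat\mu/\|\widehat\mu\|$, or any unit vector if $\widehat\mu=0$, and let $\rho=(e^\top\beta)^2$. Then
\[
\|\mu\|\sqrt{1-\rho}=\operatorname{dist}(\mu,\R e)\le\|\widehat\mu-\mu\|=O_\PP(\sqrt{d/n}).
\]
For $j=2$, Lemmas~\ref{l3} and~\ref{l4}(a) show that $\widehat\Gamma(\cdot\,;e,1)$ estimates $\Gamma_P$ with uniform error $O_\PP(r_2)$.

For $j=3$ we have $\|\mu\|\ge\Phi'(1)/L$, so $1-\rho=O_\PP(d/n)$. We reduce the bias by adding noise to the index and extrapolating, as in \citet{CS}. Let $M$ be the least integer greater than $(s+t)/2$, and put $w_i=(-1)^{i-1}\binom Mi$. By the binomial theorem and Lemma~\ref{l4}(b), with $J$ running over the powers of two,
\begin{align*}
\Bigl|\sum_{i=1}^Mw_i\Gamma_{\rho^i}(z)-\Gamma_P(z)\Bigr|
&=\Bigl|\sum_{m\ge1}g_mH_{z,m}(1-\rho^m)^M\Bigr|\\
&\le C\sum_JJ^{-(s+t)/2}\min\{1,J(1-\rho)\}^M\le C(1-\rho)^{(s+t)/2}.
\end{align*}
Let $\widehat\rho$ be $\widehat\mu^\top\widehat\mu'/\|\widehat\mu\|^2$, truncated to $[0,1]$. Both $\widehat\mu^\top\mu$ and $\widehat\mu^\top\widehat\mu'$ equal $\|\mu\|^2+O_\PP(n^{-1/2})$. Since $\rho=(\widehat\mu^\top\mu)^2/(\|\widehat\mu\|^2\|\mu\|^2)$, it follows that $\widehat\rho-\rho=O_\PP(n^{-1/2})$. Our estimator is
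\[
\sum_{i=1}^Mw_i\,\widehat\Gamma\bigl(\cdot\,;e,\widehat\rho^{\,(i-1)/2}\bigr).
\]
By Lemma~\ref{l3}, it is uniformly within $O_\PP(n^{-1/2})$ of $\sum_iw_i\Gamma_{\rho\widehat\rho^{\,i-1}}$. If $s+t<2$, then $M=1$ and $\widehat\rho$ is not used. If $s+t\ge2$, Lemma~\ref{l4}(b) gives, for distinct $x,x'\in[0,1]$,
\[
|\Gamma_x(z)-\Gamma_{x'}(z)|\le C\sum_JJ^{-1}\min\{1,J|x-x'|\}\le C|x-x'|\log\frac2{|x-x'|}.
\]
Replacing $\widehat\rho$ by $\rho$ therefore costs $O_\PP(n^{-1/2}\log n)$, and the estimator has uniform error $O_\PP(r_3\log n)$.

In both models, reject when the supremum norm of the estimator exceeds $n^{\epsilon/2}r_j$. The supremum is attained at one of the $Z_i$, so the test runs in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Use the construction leading to~\eqref{eq:theta} with $(s,t)=(1,0)$, so that $\theta=n^{-4\delta}\sqrt{d/n}$. With probability tending to one, $P_\beta$ belongs to the model of the corollary with coefficient zero, and $Q(\beta,\theta)$ belongs to it with coefficient $\theta/\|\beta\|$. Since $4\delta<\epsilon$, an estimator with the stated error would distinguish the two samples through the event $\{\widehat\theta>\theta/2\}$. This contradicts Proposition~\ref{p2}.
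\end{proof}

\begin{thebibliography}{99}

\bibitem[Berthet and Rigollet(2013)]{BR}
Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.

\bibitem[Brakerski and D\"ottling(2020)]{BD}
Brakerski, Z. and D\"ottling, N. (2020). Hardness of LWE on general entropic distributions. \emph{EUROCRYPT}.

\bibitem[Brakerski et al.(2013)]{BLPRS}
Brakerski, Z., Langlois, A., Peikert, C., Regev, O. and Stehl\'e, D. (2013). Classical hardness of learning with errors. \emph{ACM Symposium on Theory of Computing}.

\bibitem[Brillinger(1983)]{Brill}
Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.

\bibitem[Bruna et al.(2021)]{BRST}
Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. \emph{ACM Symposium on Theory of Computing}.

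\bibitem[Cook and Stefanski(1994)]{CS}
Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89, 1314--1328.

\bibitem[Damian et al.(2024)]{DPLB}
Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{Conference on Learning Theory}.

\bibitem[Einmahl et al.(2025)]{EKW}
Einmahl, J. H. J., Kojevnikov, D. and Werker, B. J. M. (2025). Testing for conditional independence in binary single-index models. arXiv:2512.19641.

\bibitem[Gu et al.(2026)]{GYCF}
Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

\bibitem[Gupte et al.(2022)]{GVV}
Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{IEEE Symposium on Foundations of Computer Science}.

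\bibitem[Hirshberg and Wager(2021)]{HW}
Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{The Annals of Statistics} 49, 3206--3227.

\bibitem[Hore et al.(2025)]{HSBS}
Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

\bibitem[Kalai and Sastry(2009)]{KS}
Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{Conference on Learning Theory}.

\bibitem[Kim et al.(2023)]{KLSS}
Kim, D., Lee, D., Seo, J. and Song, Y. (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. \emph{CRYPTO}.

\bibitem[Micciancio(2018)]{Micc}
Micciancio, D. (2018). On the hardness of learning with errors with binary secrets. \emph{Theory of Computing} 14(13), 1--17.

\bibitem[Neykov et al.(2021)]{NBW}
Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{The Annals of Statistics} 49, 2151--2177.

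\bibitem[Regev(2009)]{Regev}
Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM} 56(6), Article 34.

\bibitem[Shah and Peters(2020)]{SP}
Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics} 48, 1514--1538.

\bibitem[Song(2009)]{Song}
Song, K. (2009). Testing conditional independence via Rosenblatt transforms. \emph{The Annals of Statistics} 37, 4011--4045.

\bibitem[Song et al.(2021)]{SZB}
Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Vershynin(2018)]{Versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xie and Huang(2026)]{XH}
Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

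\bibitem[Yatchew(1997)]{Yat}
Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Economics Letters} 57, 135--143.

\end{thebibliography}

\end{document}
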